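\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\I}{{\bf 1}}
\newcommand{\tr}{\mathop{\rm tr}}

\begin{document}

\title{Sharp rates of convergence for sums of regression residuals on induced order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial sums of least squares residuals of a regression on induced order statistics are known to have a Gaussian limit. We find the exact worst-case rate of this convergence in the Prokhorov metric. With $p>2$ moments it is $n^{-(p-2)/(2p+2)}$ for $p<5$ and $n^{-1/4}\log^{3/4}n$ for $p\ge5$. Several orderings and heteroscedastic errors are allowed. We also identify the regressors that slow down the convergence. For regression on order statistics of a bounded variable, with light-tailed errors, the rate agrees up to logarithms with the quadratic Wasserstein error of the empirical distribution of the regressor. Every exponent from $1/4$ to $1/2$ occurs.
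\end{abstract}

\section{Introduction}

Cumulative sums of residuals are a standard device for checking a linear model. MacNeill \cite{MN} and Bischoff \cite{Bi} found their limits for nonrandom designs. Stute \cite{St} treated random designs. More recent tests cover many parameters \cite{TGZ} and mixed models \cite{Pe}.

When the data are sorted by a random key, the regressors become induced order statistics. Kovalevskii and Shatalin \cite{KS1}, \cite{KS2} studied simple regression on order statistics. Kovalevskii \cite{Ko} proved weak convergence for multiple regression, using a theorem of Davydov and Egorov \cite{DE}. Chebunin and Kovalevskii \cite{CK} extended this to several orderings at once. The last two papers are the closest to ours. Neither gives a rate.

For partial sums of the errors themselves the Prokhorov rate is classical. It is $n^{-(p-2)/(2p+2)}$ with $p$ moments and $n^{-1/2}\log n$ with an exponential moment, see \cite{Bo}, \cite{KMT}, \cite{Sa}. The multidimensional bounds of G\"otze and Zaitsev \cite{GZ} need nondegenerate block covariances, which can fail when a regressor is a function of the key. Cattaneo and Yu \cite{CY} approximate residual-based empirical processes under regularity conditions, with exponents that deteriorate with the dimension. Their processes are indexed by values rather than ranks, and we shall see that this changes the rate.

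We give the exact worst-case rate in the theorems of \cite{Ko} and \cite{CK}, with no smoothness assumption on the design. It stops improving at five moments. The obstacle is a random time change of the kind found by Kiefer \cite{Ki}. We then show that the obstacle comes only from those linear combinations of regressors that are functions of the key, and we measure their effect from above and from below.

The proofs use a Gaussian coupling built by the martingale embedding method of Eldan, Mikulincer and Zhai \cite{EMZ}. We combine it with Tropp's matrix inequalities \cite{Tr} and a dyadic factorization familiar from discrepancy theory \cite{MNT}. Lemmas 1--3 are auxiliary and we claim no priority for them. They are proved in full because we need them for arbitrary covariances. The rotation in the proof of Theorem 2 is a block version of the unitary transformation used by Khmaladze \cite{Kh}.

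\section{Main results and corollaries}

Consider $n$ independent copies $(\delta_i,\xi_i,\eta_i)$ of a row $(\delta,\xi,\eta)$. Here $\xi\in{\bf R}^m$ holds the regressors. The keys $\delta=(\delta^{(1)},\dots,\delta^{(d)})$ are uniform on $[0,1]$, with an arbitrary joint law. Suppose that
\[
\eta=\xi\theta+e,\qquad \E(e\mid\delta,\xi)=0,\qquad \sigma^2=\E e^2>0,
\]
and that $G=\E\,\xi^T\xi$ is invertible. Let $\widehat e_1,\dots,\widehat e_n$ be the least squares residuals.

For $j\le d$, sort the rows by the $j$th key and add up the first $k$ residuals. Divide the sum by $\sigma\sqrt n$, call it $Z_{nj}(k/n)$, and interpolate linearly. Put $Z_n=(Z_{n1},\dots,Z_{nd})$ and
\[
L_j(t)=\E\,\xi\I\{\delta^{(j)}\le t\},\qquad
f_{jt}=\I\{\delta^{(j)}\le t\}-L_j(t)G^{-1}\xi^T .
\]
Let $Z$ be the continuous centered Gaussian process with
\[
\E Z_i(s)Z_j(t)=\sigma^{-2}\,\E\,e^2f_{is}f_{jt}.
\]

We speak of the {\em basic model} if $d=1$ and $e$ is independent of $(\delta,\xi)$. The covariance is then $\min(s,t)-L(s)G^{-1}L^T(t)$, and Theorem 1 of \cite{Ko} states that $Z_n$ converges weakly to $Z$.

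Write $\|z\|=\max_j\sup_t|z_j(t)|$, and let $\pi$ be the Prokhorov distance between laws for this norm. Replacing $\xi$ by $\xi G^{-1/2}$ and $e$ by $e/\sigma$ changes neither process, so from now on $G=I$ and $\sigma=1$. For $2<p\le\infty$, condition $(A_p)$ means that $\E(e^2\mid\delta,\xi)\le K$ and
\begin{equation}\label{mom}
\E(|e|+|\xi|+|e\xi|)^p\le K\ \ (p<\infty),\qquad
\E\, \exp\frac{|e|+|\xi|}{K}\le K\ \ (p=\infty).
\end{equation}
Put
\[
r_n=n^{-(p-2)/(2p+2)}\ \ (p<\infty),\qquad r_n=n^{-1/2}\log^{7/2}n\ \ (p=\infty).
\]

\medskip
{\bf Theorem 1} {\em Under $(A_p)$, for all $n\ge2$,
\[
\pi(Z_n,Z)\le C\big(r_n+n^{-1/4}\log^{3/4}n\big),
\]
where $C$ depends only on $d,m,p,K$. This order is exact. If $K\ge K_0(m,p)$, then for each large $n$ there is a law satisfying $(A_p)$, with $e$ independent of $(\delta,\xi)$, for which
\[
\pi(Z_n,Z)\ge c\big(r_n+n^{-1/4}\log^{3/4}n\big)
\]
with an absolute constant $c>0$.}

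\medskip
The first term dominates exactly when $p<5$. The second is attained by one fixed model with normal errors and dummy regressors.

Now take the basic model, with ordered keys $U_1<\dots<U_n$. Consider the space of functions $f\in L^2[0,1]$ such that $f(\delta)$ is a.s. a linear combination of the components of $\xi$. Let $g=(g_1,\dots,g_{m_0})$ be an orthonormal basis of this space. Define
\[
w_n^2=\int_0^1|g(U_{\lceil ns\rceil})-g(s)|^2\,ds,\qquad
\kappa_n=\inf\{x>0:\PP(w_n>x)\le x\},
\]
with $w_n=0$ if $m_0=0$. These quantities do not depend on the choice of the basis.

\medskip
{\bf Theorem 2} {\em Assume the basic model and $(A_p)$. If $p<\infty$, assume also $\E|\xi|^{2p}<\infty$. Then, for large $n$,
\[
\pi(Z_n,Z)\le C\big(r_n+\kappa_n\sqrt{\log n}\big).
\]
If $g$ has bounded variation, then also
\[
\pi(Z_n,Z)\ge c\big(\kappa_n+\sqrt{(\log n)/n}\big).
\]
The constants $C,c>0$ depend on the law of a row, but not on $n$.}

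\medskip
So for $p=\infty$ and $g$ of bounded variation, the rate of each individual model is determined up to logarithms. We do not claim that the power $7/2$ in $r_n$ is optimal.

Let $\widehat\sigma^2=n^{-1}\sum\widehat e_i^{\,2}$. The empirical bridge is $Z_n^0(t)=(\sigma/\widehat\sigma)(Z_n(t)-tZ_n(1))$, and we put $Z^0(t)=Z(t)-tZ(1)$.

\medskip
{\bf Corollary 1} {\em 1) The upper bounds of Theorems 1 and 2 hold for $\pi(Z_n^0,Z^0)$.

2) For a fixed law satisfying $(A_p)$ and any $x_0>0$,
\[
\sup_{x\ge x_0}\big|\PP(\sigma\|Z_n\|/\widehat\sigma\le x)-\PP(\|Z\|\le x)\big|=O(r_n).
\]}

Thus the term of order $n^{-1/4}$ does not affect the Kolmogorov-type statistic. It is also absent for the whole process if every nonconstant combination of regressors has some randomness beyond the key.

\medskip
{\bf Corollary 2} {\em Under the assumptions of Theorem 2, suppose that no nonconstant linear combination of regressors is a function of $\delta$. Then $\pi(Z_n,Z)=O(r_n)$.}

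\medskip
The models of \cite{KS1}, \cite{KS2} have one regressor, with or without an intercept, and are sorted by this regressor. Denote its law by $\mu$, its quantile function by $F^{-1}$ and its empirical law by $\mu_n$. The regressor equals $F^{-1}(\delta)$, so $w_n$ is a constant multiple of the Wasserstein distance $W_2(\mu_n,\mu)$.

\medskip
{\bf Corollary 3} {\em Take the basic model with one nonconstant regressor $F^{-1}(\delta)$, with or without an intercept. Let $e$ have an exponential moment. For large $n$ the following hold.

1) If $\mu$ is log-concave, then $\pi(Z_n,Z)\le Cn^{-1/2}\log^{7/2}n$.

2) If the support of $\mu$ is bounded and is not an interval, then
\[
cn^{-1/4}\le\pi(Z_n,Z)\le Cn^{-1/4}\log^{3/4}n.
\]

3) If $F^{-1}$ is the Cantor function of the symmetric Cantor set of dimension $\alpha\in(0,1)$, then
\[
cn^{-(1+\alpha)/4}\le\pi(Z_n,Z)\le Cn^{-(1+\alpha)/4}\log n.
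\]}

\section{Proof of Theorem 1}

Constants $C,c$ may change from line to line, and $n$ is assumed large. We write {\em w.h.p.} for ``outside an event of probability at most $Cr_n$''. Successive couplings are joined by regular conditional distributions.

In the first two lemmas vectors are columns. For positive semidefinite $D\times D$ matrices put
\[
\rho(A,\Sigma)=\max_{|x|=1}\big|\sqrt{x^TAx}-\sqrt{x^T\Sigma x}\big|.
\]

{\bf Lemma 1} {\em There are Borel matrix functions $\Theta,\Psi$ of $(A,\Sigma)$ such that
\[
\Theta A\Theta^T+\Psi\Psi^T=\Sigma,\qquad
(I-\Theta)A(I-\Theta)^T+\Psi\Psi^T\preceq\rho^2(A,\Sigma)I .
\]}

{\em Proof.} Let ${\cal F}$ be the compact convex set of cross-covariances of pairs of vectors with covariances $A$ and $\Sigma$. We first find $F\in{\cal F}$ with
\begin{equation}\label{cross}
A+\Sigma-F-F^T\preceq\rho^2I.
\end{equation}
Adding $\varepsilon I$ to both matrices does not increase $\rho$, so by compactness we may assume them invertible. By the minimax theorem and continuity, it suffices to find, for each $Q\succ0$ with $\tr Q=1$, some $F\in{\cal F}$ with $\tr Q(A+\Sigma-F-F^T)\le\rho^2$.

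Let $\gamma$ be centered Gaussian with covariance $Q^{1/2}AQ^{1/2}$. There is a symmetric $N\succ0$ such that $N\gamma$ has covariance $Q^{1/2}\Sigma Q^{1/2}$; this is the optimal transport map, see \cite{BJL}. As in \cite{FC}, pass to an orthonormal eigenbasis $(x_j)$ of $N$. The variable $x_j^TN\gamma$ is a positive multiple of $x_j^T\gamma$. So the standard deviation of their difference is the absolute difference of their standard deviations, which is at most $\rho|Q^{1/2}x_j|$. Summing the squares gives $\E|\gamma-N\gamma|^2\le\rho^2$. The cross-covariance of $Q^{-1/2}\gamma$ and $Q^{-1/2}N\gamma$ is the required $F$.

The triples $(A,\Sigma,F)$ with $F\in{\cal F}$ and (\ref{cross}) form a closed set with nonempty compact sections. Hence $F$ can be chosen as a Borel function of $(A,\Sigma)$. Take $\Theta=F^TA^+$ and $\Psi=(\Sigma-F^TA^+F)^{1/2}$, where $A^+$ is the pseudoinverse. $\Box$

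\medskip
{\bf Lemma 2} {\em Let $V_1,\dots,V_n\in{\bf R}^D$ be independent and centered, with $|V_i|\le1$. Let $q\ge2+\log(nD)$. The sum $V=\sum V_i$ can be coupled with a centered Gaussian vector $\Gamma$ of the same covariance so that
\[
\|u^T(V-\Gamma)\|_{L^q}\le Cq^{3/2}|u|\quad\mbox{for all }u\in{\bf R}^D,
\]
where $C$ is absolute.}

{\em Proof.} We may assume that each $V_i$ takes finitely many values. The general case follows by conditioning on finite partitions, taking a weak limit of the couplings and using Fatou's lemma.

Reveal the indicators of the possible values of $V_i$ one at a time. The conditional expectations of $V_i$ form a martingale in the unit ball. Each nonzero step goes to one of two points on a line through the current position. As in Dubins' embedding \cite{Du}, realize the step by running a scalar Brownian motion along that line until it hits one of the two points. This gives independent martingales
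\[
M_i(t)=\int_0^ta_i\,d\beta_i,\qquad |a_i(t)|=\I\{t\le\tau_i\},\qquad |M_i(t)|\le1,
\]
with $M_i(\tau_i)$ distributed as $V_i$. Since $|M_i(t)|^2-\min(t,\tau_i)$ is a martingale, the conditional mean of $(\tau_i-t)_+$ given the past at time $t$ is at most $1$. Iterating Markov's inequality gives $\PP(\tau_i>t)\le2^{1-t/2}$.

Put $A_t=\sum a_i(t)a_i(t)^T$, $\Sigma_t=\E A_t$ and $\rho_t=\rho(A_t,\Sigma_t)$. Let $\Theta_t,\Psi_t$ be given by Lemma 1, and let $\beta'$ be an independent Brownian motion in ${\bf R}^D$. Define
\[
\Gamma=\sum_i\int_0^\infty\Theta_ta_i(t)\,d\beta_i(t)+\int_0^\infty\Psi_t\,d\beta'(t).
\]
This martingale has the nonrandom bracket $\int\Sigma_t\,dt$. So $\Gamma$ is Gaussian, with the covariance of $V=\sum M_i(\tau_i)$. For $|u|=1$ the bracket of $u^T(V-\Gamma)$ is at most $\int\rho_t^2\,dt$. The Burkholder--Davis--Gundy inequality with constant $C\sqrt q$ \cite{Da} gives
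\begin{equation}\label{bdg}
\|u^T(V-\Gamma)\|_{L^q}^2\le Cq\int_0^\infty\|\rho_t\|_{L^q}^2\,dt .
\end{equation}

The matrix $A_t$ is a sum of independent matrices lying between $0$ and $I$. For such sums Corollary 3.3 and Lemma 5.8 of \cite{Tr} give
\[
\E\tr\exp\big(\lambda A_t-(e^\lambda-1)\Sigma_t\big)\le D,\qquad\lambda\in{\bf R}.
\]
Use this with $\lambda=\pm2^{-i}$, $0\le i<n$, and fix $y\ge1$. Outside an event of probability $2nDe^{-y}$, for every unit vector $x$ the numbers $a=x^TA_tx$ and $s=x^T\Sigma_tx\le n$ satisfy
\[
|a-s|\le2^{-i}s+2^iy,\qquad0\le i<n.
\]
If $s\le y$, then $i=0$ gives $a\le3y$. If $s>y$, choose $2^{-i}\le\sqrt{y/s}<2^{1-i}$ to get $|a-s|\le3\sqrt{ys}$. In both cases $|\sqrt a-\sqrt s|\le3\sqrt y$. Therefore $\|\rho_t\|_{L^{2q}}\le C\sqrt q$.

For $t>t_0=2\log_2(2n)$, both $\PP(A_t\ne0)$ and $\tr\Sigma_t$ are at most $2^{-(t-t_0)/2}$. If $A_t=0$, then $\rho_t^2\le\tr\Sigma_t$. H\"older's inequality gives $\|\rho_t\|_{L^q}^2\le Cq\,2^{-(t-t_0)/(2q)}$ for these $t$. So the integral in (\ref{bdg}) is at most $Cq(t_0+q)\le Cq^2$. $\Box$

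\medskip
Let $J=\lceil3\log_2n\rceil$, $\ell=J+1$ and ${\cal T}=\{k2^{-J}:0\le k\le2^J\}$. Put
\[
S_j(t)=n^{-1/2}\sum_ie_i\I\{\delta_i^{(j)}\le t\},\qquad T=n^{-1/2}\sum_ie_i\xi_i .
\]
For $p<\infty$ the level $B=\sqrt n\,r_n$ satisfies
\begin{equation}\label{B}
nB^{-p}=r_n,\qquad\sqrt nB^{1-p}=r_n^2,\qquad B^{2-p}=r_n^3.
\end{equation}

{\bf Lemma 3} {\em Let the rows $(\delta_i,\xi_i,e_i)$ be independent, not necessarily identically distributed, with $\delta_i\in(0,1]^d$ and $\E(e_i\mid\delta_i,\xi_i)=0$. Suppose that (\ref{mom}) holds with the expectation averaged over $i$. Then the vector $((S_j(t))_{j\le d,\,t\in{\cal T}},T)$ can be coupled with a centered Gaussian vector of the same covariance so that w.h.p. all coordinates differ by at most $Cr_n$.}

{\em Proof.} Let $\varphi(\delta)$ have coordinates $(d\ell)^{-1/2}\I\{\delta^{(j)}\in H\}$, where $j\le d$ and $H$ runs over the left-open dyadic intervals of levels $0,\dots,J$. Then $|\varphi|=1$. Put
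\[
Y_i=e_i\big(\varphi(\delta_i),\xi_i/\ell\big),\qquad\zeta_i=|e_i|(1+|\xi_i|)\ge|Y_i| .
\]
For $t\in{\cal T}$, the interval $(0,t]$ is a disjoint union of at most $\ell$ dyadic intervals. Hence each coordinate of $(S,T)$ has the form $n^{-1/2}\sum_i\langle u,Y_i\rangle$, with $|u|\le\sqrt d\,\ell$ and $|\langle u,Y_i\rangle|\le\zeta_i$. The dimension of $Y_i$ and the number of coordinates are at most $Cn^3$.

Take $b=B\ell^{-5/2}$ if $p<\infty$, and $b=C_1\ell$ with large $C_1$ if $p=\infty$. Let $\chi_i=\I\{|Y_i|>b\}$. Center the vectors $(1-\chi_i)Y_i$, divide them by $2b$ and apply Lemma 2 with $q=C\log n$. By Markov's inequality and a union bound, w.h.p. the coupling error in every coordinate is at most $Cb\,\ell^{5/2}/\sqrt n\le Cr_n$.

It remains to undo the truncation. The discarded terms and their means contribute at most
\[
D_1=n^{-1/2}\sum\zeta_i\chi_i\quad\mbox{and}\quad D_2=n^{-1/2}\sum\E\zeta_i\chi_i .
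\]
Couple the Gaussian vectors for the truncated and the full sums by giving them the joint covariance of those sums. Each coordinate of their difference has variance at most $v=n^{-1}\sum\E\zeta_i^2\chi_i$. So w.h.p. they differ by at most $C\sqrt{v\log n}$.

Let $p<\infty$. By (\ref{B}), w.h.p. $\max\zeta_i\le B$. The probability that two or more $\chi_i$ equal $1$ is at most $(Cnb^{-p})^2=Cr_n^2\ell^{5p}=o(r_n)$. Hence w.h.p. $D_1\le B/\sqrt n=r_n$. Also $D_2\le Cr_n^2\ell^{C}$ and $v\le Cr_n^3\ell^{C}$, which suffices.

Let $p=\infty$. Since $|Y_i|\le|e_i|(1+|\xi_i|/\ell)$, a large $C_1$ gives $\sum\E\chi_i\le n^{-3}$. Also $\sum\E\zeta_i^4\le Cn$. Thus w.h.p. $D_1=0$, while $D_2+\sqrt v\le C/n$. $\Box$

\medskip
{\bf The upper bound.} Put $\widehat G=n^{-1}\sum\xi_i^T\xi_i$ and $\widehat L_j(t)=n^{-1}\sum\xi_i\I\{\delta_i^{(j)}\le t\}$. We claim that w.h.p. $|T|\le C\sqrt{\log n}$ and
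\begin{equation}\label{lln}
\|\widehat G-I\|+\Big|\frac1n\sum e_i^2-1\Big|+\max_{j,\,t\in{\cal T}}|\widehat L_j(t)-L_j(t)|\le\frac{Cr_n}{\sqrt{\log n}} .
\end{equation}
For $p<\infty$, w.h.p. no row has $|e_i|+|\xi_i|+|e_i\xi_i|>B$, so we may truncate at this level. The summands in (\ref{lln}) are then bounded by $B^2$ and have variance at most $C(1+B^{4-p})$. Their means change by at most $CB^{2-p}$. By Bernstein's inequality and (\ref{B}), the left side is w.h.p. at most $C(\sqrt{(\log n)/n}+r_n^2\log n)$. In the same way $|T|\le C(\sqrt{\log n}+r_n\log n+r_n^2)$. For $p=\infty$, truncation at $n^{1/8}$ gives the bounds $C\sqrt{(\log n)/n}$ and $C\sqrt{\log n}$. The claim follows.

Index the residual sums by values of the keys:
\[
R_j(t)=n^{-1/2}\sum_i\widehat e_i\I\{\delta_i^{(j)}\le t\}=S_j(t)-\widehat L_j(t)\widehat G^{-1}T^T .
\]
Bessel's inequality gives $|L_j(t)|\le1$. By the claim, w.h.p. $R_j(t)$ is within $Cr_n$ of $S_j(t)-L_j(t)T^T$ on ${\cal T}$. The latter process has the covariance of $Z$. So Lemma 3 provides a copy of $Z$ such that w.h.p.
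\begin{equation}\label{grid}
\max_{j,\,t\in{\cal T}}|R_j(t)-Z_j(t)|\le Cr_n .
\end{equation}

The function $f_{jt}-f_{js}$ is an orthogonal projection of the indicator of an event of probability $|t-s|$. Hence $\E(Z_j(t)-Z_j(s))^2\le K|t-s|$. By the Dudley and Borell inequalities, for each $a\in[n^{-4},1]$, w.h.p.
\begin{equation}\label{mod}
\max_j\sup_{|t-s|\le a}|Z_j(t)-Z_j(s)|\le C\sqrt{a\log n}.
\end{equation}

Let $t_{kj}$ be the $k$th smallest value of the $j$th key, rounded up to ${\cal T}$, and let $t_{0j}=0$. With probability at least $1-d/n$, no two values of the same key lie in one cell of ${\cal T}$. Together with the Dvoretzky--Kiefer--Wolfowitz inequality, this shows that w.h.p., for all $k$ and $j$,
\begin{equation}\label{time}
Z_{nj}(k/n)=R_j(t_{kj}),\qquad|t_{kj}-k/n|\le C\Delta,\qquad\Delta=\sqrt{(\log n)/n}.
\end{equation}
Combine (\ref{grid}), (\ref{time}) and (\ref{mod}) with $a=C\Delta$. Since $Z_n$ is linear between its nodes, w.h.p.
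\[
\|Z_n-Z\|\le C\big(r_n+\sqrt{\Delta\log n}\big)=C\big(r_n+n^{-1/4}\log^{3/4}n\big).
\]
This implies the bound for $\pi$.

\medskip
{\bf The lower bound.} Let all keys equal one uniform variable $\delta$; it suffices to look at one component of $Z_n$. Let the first regressor be $\sqrt2\,\I\{\delta\le1/2\}$. Let the others be normalized indicators of disjoint subintervals of $(3/4,1]$. The residuals with $\delta_i\le1/2$ sum to zero, and $\widehat e_i=e_i$ when $1/2<\delta_i\le3/4$. Also $Z(1/2)=0$ a.s.

First let $e$ be standard normal, and let $\nu$ count the keys in $[0,1/2]$. Put $a=1/5$. By the Berry--Esseen theorem,
\[
\PP\big(\lfloor n/2\rfloor-\nu\ge a\sqrt{n\log n}\big)\ge n^{-0.09}.
\]
Except with exponentially small probability, more than $n/2+1$ keys lie in $[0,3/4]$. When both events occur, $Z_n(1/2)$ is conditionally centered normal with variance at least $a\Delta$. A standard normal variable exceeds $a\sqrt{\log n}$ with probability at least $n^{-0.03}$. Therefore
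\[
\PP\big(|Z_n(1/2)|\ge a^{3/2}n^{-1/4}\log^{3/4}n\big)\ge n^{-1/5}.
\]
As $Z(1/2)=0$, we get $\pi(Z_n,Z)\ge a^{3/2}n^{-1/4}\log^{3/4}n$. This settles $p\ge5$, including $p=\infty$.

For $p<5$, let $e$ be symmetric, with $|e|=B$ with probability $B^{-p}$. Otherwise let $|e|$ equal the constant in $(0,1]$ that makes the variance $1$. Then $\E|e|^p\le2$. With probability at least $r_n/8$, some row has $1/2<\delta_i\le3/4$ and $|e_i|=B$. In that case $Z_n$ has an increment of size $r_n$ between adjacent nodes. The probability that $Z$ has an increment of size at least $r_n/2$ between adjacent nodes is at most $2n\exp(-nr_n^2/8)=o(r_n)$. Hence $\pi(Z_n,Z)\ge r_n/16$. $\Box$

\section{Proof of Theorem 2}

After an orthogonal change of regressors we have $\xi=(g(\delta),\xi'')$. Put $h''(\delta)=\E(\xi''\mid\delta)$. The matrix
\[
\Omega=\E(\xi''-h''(\delta))^T(\xi''-h''(\delta))
\]
is positive definite. Indeed, a combination of $\xi''$ that is a function of $\delta$ lies in the span of $g$ and is orthogonal to it, so it vanishes.

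Let $X_i$ and $\varepsilon_i$ be the regressors and errors in the order of the keys. The $\varepsilon_i$ are i.i.d. and independent of the design $(U_i,X_i)_{i\le n}$.

Let ${\cal H}$ be the $L^2$ space of the law of $(\delta,\xi)$. We identify $f\in L^2[0,1]$ with $f(\delta)\in{\cal H}$ and write $\I_t=\I\{\delta\le t\}$. Let $W$ be an isonormal Gaussian process on ${\cal H}$, and let $\Pi$ be the orthogonal projection onto the span of the components of $\xi$. Then $Z$ has the law of $t\mapsto W((I-\Pi)\I_t)$.

\medskip
{\bf The upper bound.} The row of step functions $x_n(s)=X_{\lceil ns\rceil}$ has Gram matrix $\widehat G$. Let $\Pi_n$ be the projection onto the span of its components. Put $L_n(t)=\int_0^tx_n(s)\,ds$ and
\[
\gamma=w_n+\|\widehat G-I\|+\max_k|L_n(k/n)-L(k/n)|.
\]
On the event used for (\ref{time}) we have $L_n(k/n)=\widehat L(t_k)$. The oscillation of $L$ on an interval of length $C\Delta$ is at most $C\Delta^{1-1/p}$ for $p<\infty$, and at most $C\Delta\log n$ for $p=\infty$. Both bounds are $O(r_n/\sqrt{\log n})$. So by (\ref{lln}),
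\begin{equation}\label{gam}
\gamma\le\kappa_n+Cr_n/\sqrt{\log n}
\end{equation}
outside a set of designs of probability $\kappa_n+Cr_n$. By Chebyshev's inequality, after discarding further designs of probability $C/n$, the rows $(i/n,X_i,\varepsilon_i)$ satisfy the moment condition of Lemma 3 conditionally on the design, with a larger $K$. This is where $\E|\xi|^{2p}<\infty$ is used.

Fix one of the remaining designs. We may assume that $\gamma$ is below a small constant, since otherwise (\ref{gam}) makes the assertion trivial. We have
\[
Z_n(k/n)=n^{-1/2}\sum_{i\le k}\varepsilon_i-L_n(k/n)\widehat G^{-1}T^T .
\]
The normalized partial sums and $T$ have the same conditional covariance as $W(\I_{k/n})$ and $W(x_n)$. By Lemma 3 they can be coupled so that w.h.p.
\begin{equation}\label{cond}
\max_k\big|Z_n(k/n)-W((I-\Pi_n)\I_{k/n})\big|\le Cr_n .
\end{equation}

The projections $\Pi_n$ and $\Pi$ need not be close, so we pass from one to the other by a rotation. Replace the first $m_0$ components of $x_n$ by $g$. This changes the row by $w_n$ in norm. Gram--Schmidt orthogonalization then gives an orthonormal row $y=(g,y'')$ of functions of $\delta$, within $C\gamma$ of $x_n$. The projection $\Pi_y$ onto its span satisfies $\|\Pi_y-\Pi_n\|\le C\gamma$.

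If $m_0=m$, put $O=I$. Otherwise let $z=\xi''-y''$. Regard rows as operators from ${\bf R}^{m-m_0}$ to ${\cal H}$, denote adjoints by stars, and put $M=z^*\xi''$. Orthonormality of $\xi''$ and $y''$ gives $M+M^T=z^*z$. Since $y''$ is a function of $\delta$, we have $z^*z\succeq\Omega$. Hence $M$ is invertible and $\|M^{-1}\|\le2/\lambda_{\min}(\Omega)$. Define
\[
O=I-zM^{-1}z^* .
\]
The identity $M+M^T=z^*z$ gives $O^*O=OO^*=I$. Further, $O\xi''=y''$, and $Og=g$ because $z^*g=0$. Thus $O(I-\Pi)=(I-\Pi_y)O$.

This rotation hardly moves the indicators. Indeed, $z^*\I_t$ is the transpose of $L''(t)-\int_0^ty''$, where $L''$ consists of the last $m-m_0$ components of $L$. At $t=k/n$ it has norm at most $C\gamma$. Therefore
\[
\|(O-I)\I_{k/n}\|_{\cal H}\le C\gamma .
\]

Since $O$ is orthogonal, $Z(t)=W(O(I-\Pi)\I_t)$ is a copy of the limit process. By the bounds above, each difference
\[
Z(k/n)-W((I-\Pi_n)\I_{k/n})=W\big((I-\Pi_y)(O-I)\I_{k/n}+(\Pi_n-\Pi_y)\I_{k/n}\big)
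\]
is centered normal with standard deviation at most $C\gamma$. Their maximum modulus is w.h.p. at most $C\gamma\sqrt{\log n}$.

Use (\ref{gam}), (\ref{cond}) and (\ref{mod}) with $a=1/n$. The conditional law of $Z_n$ is within Prokhorov distance $C(r_n+\kappa_n\sqrt{\log n})$ of the law of $Z$. Integrating the defining inequalities of $\pi$ over designs, and adding the probability of the discarded ones, proves the upper bound.

\medskip
{\bf The lower bound.} First we show that $\pi(Z_n,Z)\ge c\Delta$. Consider the Lipschitz functional
\[
\Phi(f)=\max_{k\le n}\Big|f\Big(\frac{2k-1}{2n}\Big)-\frac12f\Big(\frac{k-1}n\Big)-\frac12f\Big(\frac kn\Big)\Big| .
\]
It vanishes at $Z_n$. Write $Z(t)=W(\I_t)-L(t)W(\xi)^T$. For the first term, $\Phi$ is the maximum modulus of $n$ independent normal variables of variance $1/(4n)$. For the second term it is at most $|W(\xi)|/\sqrt n$. So $\PP(\Phi(Z)\ge\Delta/2)\to1$, as required.

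It remains to treat the case $\kappa_n\ge C_2\Delta$, where $C_2$ is a large constant. Take $g$ right-continuous and put
\[
\Lambda(f)=g(1)f(1)-\int_{(0,1]}f\,dg .
\]
This is a bounded linear map from $C[0,1]$ to ${\bf R}^{m_0}$, and
\[
\Lambda(Z)=W((I-\Pi)g)=0\quad\mbox{a.s.}
\]

Given the design, choose a component $g_j$ that contributes at least $w_n^2/m_0$ to $w_n^2$. Let $\bar g_i$ be its mean over $((i-1)/n,i/n]$, and put $v_i=\bar g_i-g_j(U_i)$. Let $P$ be the projection in ${\bf R}^n$ onto the columns of the sorted design matrix. The vector $(g_j(U_i))_{i\le n}$ is one of these columns, so
\[
\Lambda_j(Z_n)=n^{-1/2}\sum_i\bar g_i\,((I-P)\varepsilon)_i=n^{-1/2}\sum_i((I-P)v)_i\,\varepsilon_i .
\]
Write $|v|_q=(n^{-1}\sum|v_i|^q)^{1/q}$. The conditional standard deviation of $\Lambda_j(Z_n)$ is $s_n=|(I-P)v|_2$.

Choose $C_3$ with $\E|\xi|^2\I\{|\xi|>C_3\}\le1/16$. By the Dvoretzky--Kiefer--Wolfowitz and Chebyshev inequalities, outside an event of probability $C/n$,
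\[
\sup_s|U_{\lceil ns\rceil}-s|\le C\Delta,\qquad\|\widehat G-I\|\le\frac12,\qquad
\frac1n\sum|X_i|^2\I\{|X_i|>C_3\}\le\frac18 .
\]
Bounded variation then gives
\[
|v|_1\le\int_0^1|g_j(U_{\lceil ns\rceil})-g_j(s)|\,ds\le C\Delta .
\]
It also shows that the step function with values $\bar g_i$ is within $Cn^{-1/2}$ of $g_j$ in $L^2$. Hence $|v|_2\ge w_n/\sqrt{m_0}-Cn^{-1/2}$. Splitting the rows according to whether $|X_i|\le C_3$, we get
\[
|Pv|_2\le\sqrt2\,\Big|\frac1n\sum X_iv_i\Big|\le\sqrt2\,C_3|v|_1+\frac12|v|_2 .
\]
Consequently $s_n\ge cw_n-C\Delta$.

By definition, $\PP(w_n>\kappa_n/2)\ge\kappa_n/2$. If $C_2$ is large, it follows that $\PP(s_n\ge c\kappa_n)\ge\kappa_n/4$. The errors have a finite moment of order greater than two. So the Rosenthal and Paley--Zygmund inequalities show that $|\Lambda_j(Z_n)|\ge s_n/2$ with conditional probability at least $c$. Thus
\[
\PP(|\Lambda(Z_n)|\ge c\kappa_n)\ge c\kappa_n .
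\]
Since $\Lambda$ is bounded and $\Lambda(Z)=0$, we conclude that $\pi(Z_n,Z)\ge c\kappa_n$. $\Box$

\section{Proofs of the corollaries}

{\em Corollary 1.} We have $\widehat\sigma^2=n^{-1}\sum e_i^2-T\widehat G^{-1}T^T/n$. By (\ref{lln}), w.h.p. $|\widehat\sigma-1|\le Cr_n/\sqrt{\log n}$. Also w.h.p. $\|Z\|\le C\sqrt{\log n}$. So in any coupling, w.h.p. $\|Z_n^0-Z^0\|\le C\|Z_n-Z\|+Cr_n$. Strassen's theorem now gives part 1.

On the event (\ref{time}) we have $\|Z_n\|=\max_{j,\,t\in{\cal T}}|R_j(t)|$. Use (\ref{grid}), and (\ref{mod}) with $a=2^{-J}$. They show that w.h.p. $\|Z_n\|/\widehat\sigma$ is within $Cr_n$ of $\|Z\|$. The distribution function of $\|Z\|$ is positive and log-concave on $(0,\infty)$, hence Lipschitz on $[x_0/2,\infty)$. Part 2 follows. $\Box$

\medskip
{\em Corollary 2.} Here $g$ is constant or absent, so $\kappa_n=0$. $\Box$

\medskip
{\em Corollary 3.} 1) A log-concave law on the line has an exponential moment and satisfies a Poincar\'e inequality. For such a law $\E W_2^2(\mu_n,\mu)\le C(\log n)/n$, see \cite[Chapter 6]{BL}. As a function of the sample, $W_2(\mu_n,\mu)$ is Lipschitz with constant $n^{-1/2}$. Exponential concentration under the Poincar\'e inequality gives $\kappa_n\le Cn^{-1/2}\log n$, and Theorem 2 applies.

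2) The bounded monotone function $F^{-1}$ has a jump at some $t_0\in(0,1)$. Let $\nu$ count the keys below $t_0$. The points $s$ and $U_{\lceil ns\rceil}$ lie on opposite sides of $t_0$ for a set of $s$ of measure $|\nu/n-t_0|$. So $w_n^2\ge c|\nu/n-t_0|$, and the central limit theorem gives $\kappa_n\ge cn^{-1/4}$. Apply Theorem 2 for the lower bound and Theorem 1 for the upper one.

3) Write $f=F^{-1}$. It is monotone and $\alpha$-H\"older. With probability $1-C/n$,
\[
w_n^2\le C\Delta^\alpha\int_0^1|f(U_{\lceil ns\rceil})-f(s)|\,ds\le C\Delta^{1+\alpha}.
\]
Hence $\kappa_n\le C\Delta^{(1+\alpha)/2}$.

For the reverse bound, fix a closed interval $H\subset(0,1)$ whose interior contains an interval of the Cantor construction. The uniform quantile process converges to a Brownian bridge. So with probability at least $c$ we have $U_{\lceil ns\rceil}\ge s+n^{-1/2}$ for all $s\in H$.

Take the first level $j$ whose intervals have length $2^{-j/\alpha}\le n^{-1/2}/2$. At least $c2^j$ of them lie in $H$ at distance more than $n^{-1/2}$ from its ends. Each has $df$-mass $2^{-j}$ and is covered by $[s,s+n^{-1/2}]$ for a set of $s\in H$ of measure at least $n^{-1/2}/2$. On the above event, therefore,
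\[
w_n^2\ge c\int_H\big(f(s+n^{-1/2})-f(s)\big)^2ds\ge c\,n^{-1/2}\,2^j\,4^{-j}\ge c\,n^{-(1+\alpha)/2}.
\]
Thus $\kappa_n\ge cn^{-(1+\alpha)/4}$, and Theorem 2 gives both inequalities. $\Box$

\end{document}
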